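# Iterated ratio cuts of a planar Lipschitz domain converge to rectangles almost everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded Lipschitz domain in $\mathbb R^2$ is subdivided by repeated exact ratio cuts, the spectral cuts of the 1-Laplacian. We show that the small cells at every interior point have eccentricity bounded by an absolute constant. Outside a relatively closed set of dimension less than two, their shapes converge exponentially fast to rectangles of aspect ratio at most 2. This proves the almost everywhere form of the rectangle conjecture of Hamilton, Marzuola and Wu for $p=1$. The form asserting convergence at every interior point fails for the disc.

**Keywords:** spectral clustering, ratio cut, 1-Laplacian, isoperimetry.

## 1 Introduction and results

A good way to divide a data set in two should give large pieces with a short common boundary. The ratio cut [11] combines these demands in one energy. For a bounded domain $U\subset\mathbb R^2$, it is a minimizer of

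$$r(U)=\inf_{0<|F|<|U|}\frac{P(F;U)}{|F|\,|U\setminus F|},\tag{1}$$

where $F\subset U$, $|F|$ is area, and $P(F;U)$ is the perimeter of $F$ inside $U$. For uniform data this is also the continuum form of the normalized cut [6], of which spectral bisection is a relaxation. Cutting each piece again gives $2^n$ *cells* at level $n$, and one would like to know their shapes.

Szlam [7] showed that iterated PCA and iterated 2-means eventually give cells of bounded eccentricity, away from an exceptional set, and asked for a corresponding theorem for spectral cuts. He also reported experiments with the Neumann Laplacian in which the cells appear to become rectangles; see also [8].

Hamilton, Marzuola and Wu [4] turned this observation into a conjecture for the Neumann $p$-Laplacian, whose case $p=1$ is (1). It says that, unless the initial domain is an isosceles right triangle, nested cells staying away from the boundary converge to the set of rectangles of aspect ratio at most 2. They also asked whether the even and the odd levels each have a limiting shape. For $p=1$ they proved results on cuts of domains that are already nearly rectangular; a related result for Dirichlet eigenfunctions is in [1]. Their first open problem is to prove the conjecture for $p=1$ by showing that a general domain reaches this perturbative regime. That is the subject of this article.

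We assume that the initial bounded domain $\Omega$ satisfies

$$\inf\{P(F;\Omega)/|F|:\ 0<|F|\le a\}\to\infty\quad\text{as }a\to0.\tag{H}$$

This follows from the relative isoperimetric inequality. So it holds for Lipschitz domains, and for John domains such as the von Koch snowflake [3]. Under (H) every cell has a ratio cut (lemma 2.1). If there are several, any one may be used.

Segments count as circular arcs. A *polygon* is a Jordan domain bounded by finitely many circular arcs, its sides, which meet at interior angles $\pi/2$. Triangles and quadrilaterals are always meant in this sense. As in [7], the eccentricity $e(U)$ is the ratio of the largest to the smallest eigenvalue of the covariance matrix of $U$.

**Theorem 1.1.** *Subdivide a bounded domain $\Omega\subset\mathbb R^2$ satisfying (H) by iterated ratio cuts. The largest area of a cell of level $n$ tends to $0$. Moreover, there are absolute constants $c_0,D,C>0$ with the following property. Suppose that a cell $U$ satisfies $|U|\le c_0\operatorname{dist}(x,\partial\Omega)^2$ for some $x\in\overline U$. Then every cell $V\subset U$ is a polygon with*
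$$\operatorname{diam}V\le D|V|^{1/2},\qquad e(V)\le C,$$
*and both children of $V$ have area at least $c_0|V|$.*

**Theorem 1.2.** *There is an absolute constant $\beta>0$ such that, for every subdivision as in theorem 1.1, there is a relatively closed set $E\subset\Omega$ of Hausdorff dimension at most $2-\beta$ with the following property. Let $x\in\Omega\setminus E$, and let $U_0\supset U_1\supset\cdots$ be cells of levels $0,1,\dots$ whose closures contain $x$. Then there is $\omega\in[1,2]$ such that $|U_n|^{-1/2}U_n$ is within Hausdorff distance $O(2^{-n/2})$ of a rectangle of unit area, with aspect ratio $\omega$ for even $n$ and $2/\omega$ for odd $n$.*

**Proposition 1.3.** *In every subdivision of the disc by iterated ratio cuts there is a nested sequence of triangles that shrinks to an interior point. No subsequence of their rescalings to unit area converges to a rectangle.*

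Some remarks:

1. Theorem 1.1 has no exceptional set. By proposition 1.3, the set $E$ in theorem 1.2 cannot be removed, so the conjecture of [4] is false if read as a statement about every interior sequence.
2. For the ratio cut, the isosceles right triangle need not be excluded.
3. The implied constant in theorem 1.2 depends on the sequence of cells. We do not optimize the other constants.
4. Nothing is proved here about $p>1$. In particular, the conjecture for the usual Neumann Laplacian remains open.
5. Division by shortest bisecting walls also produces right-angled circular polygons and recurring triangles. It has long been studied as a model of plant tissue [10, 2].

## 2 Proof of theorem 1.1

The letters $c,C$ denote positive absolute constants. The curvature of a boundary arc is positive if the region is convex along it, and the *turning* of the arc is its curvature times its length. Put $\Lambda(U)=r(U)|U|$, and let $R(U)=r(U)|U|^{3/2}$, which is scale invariant. If the cut has length $L$ and one child has area $a=f|U|$, then

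$$R(U)^2=\frac{L^2/a}{f(1-f)^2}\ \ge\ \frac{27}{4}\,\frac{L^2}{a}.\tag{2}$$

We use standard facts on perimeter [5], and the following regularity theorem of Tamanini [9]. Call a planar set $F$ *almost minimizing* in an open set if there is $M$ such that $P(F;B_s)\le P(G;B_s)+Ms^2$ for all small discs $B_s$ of radius $s$ in that set and all $G$ with $F\triangle G\Subset B_s$. Then, after a change on a null set, the boundary of $F$ there is an embedded $C^1$ curve.

The plan is to show that the areas go to zero, and then that minimality prevents a cell from having thin parts.

**Lemma 2.1.** *Let $U$ be a bounded domain satisfying (H). Then (1) has a minimizer, and $R(U)<9$. Any minimizer divides $U$ into two domains, its children, and a cut $\Gamma$ consisting of open circular arcs with ends on $\partial U$.*

*As part of the boundary of a child $V$, the cut has curvature $r(U)(|U|-2|V|)$. In particular, the smaller child is convex along $\Gamma$, and the curvature is at most $\Lambda(U)<9|U|^{-1/2}$ in absolute value. Finally,*
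$$P(F;U)\le 2P(F;V)+\Lambda(U)|F|\qquad\text{for }F\subset V,\tag{3}$$
*so $V$ satisfies (H).*

*Proof.* By (H), both areas stay away from $0$ along a minimizing sequence. Compactness and lower semicontinuity give a minimizer $V$, and $r(U)>0$ because $U$ is connected.

Test (1) with the sets $U\cap\{x\cdot e<t\}$, integrate in $t$, and average over unit vectors $e$. This gives
$$|U|\ge \frac{r(U)}\pi\int_U\int_U|x-y|\,dx\,dy\ge\frac{2\,r(U)}{3\pi^{3/2}}|U|^{5/2},$$
because for fixed $y$ the inner integral is smallest for a disc centered at $y$. Thus $R(U)\le\frac32\pi^{3/2}<9$.

The function $a(|U|-a)$ is $|U|$-Lipschitz, so
$$P(V;U)\le P(G;U)+\Lambda(U)|V\triangle G|\qquad\text{for all }G\subset U.\tag{4}$$
Hence $V$ is almost minimizing and $\Gamma$ is a $C^1$ curve. The first variation of (1) gives the stated constant curvature.

If a child were a disjoint union of two nonempty open sets, their perimeters would add. Since $a(|U|-a)$ is strictly subadditive, one of them would have a smaller ratio. So the children are connected. If $\Gamma$ contained a whole circle, one child would lie inside it, and (2) would give $R(U)^2\ge27\pi>81$. So the components of $\Gamma$ are arcs ending on $\partial U$.

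Let $\ell$ be the length of the part of $\Gamma$ in the reduced boundary of $F\subset V$. Then
$$P(F;U)=P(F;V)+\ell,\qquad P(V\setminus F;U)=P(F;V)+P(V;U)-\ell.$$
Taking $G=V\setminus F$ in (4) gives $\ell\le P(F;V)+\Lambda(U)|F|$, which proves (3). □

Say that $F$ *borders* $\Gamma$ if $\ell>0$. Otherwise $P(F;U)=P(F;V)$. Suppose that $F$ lies in a cell $V$ and borders at most $N$ of the cuts of the ancestors of $V$, and that $\Lambda\le K$ for all these ancestors. Iterating (3) gives
$$P(F;\Omega)\le 2^N\big(P(F;V)+K|F|\big).\tag{5}$$

Call $U$ *regular* at $y\in\partial U$ if, near $y$, it is the Möbius image of a half-plane or of a quadrant near the origin. In the second case $y$ is a *corner*.

**Lemma 2.2.** *If $U$ is regular at $y\in\partial U\cap\overline\Gamma$, then $y$ is not a corner, and near $y$ the cut is a single arc orthogonal to $\partial U$. Consequently every cell is regular at all its boundary points in $\Omega$, and each smooth arc of its boundary in $\Omega$ lies on a single cut.*

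*Proof.* Transfer a child to the half-plane or quadrant, and extend it by reflection in the one or two axes. The extension $\widetilde V$ has no perimeter on the axes. On a small disc $B_s$ the conformal factor is constant up to a factor $1+O(s)$. Applying (4) in each reflected sector and adding gives
$$P(\widetilde V;B_s)\le(1+O(s))P(G;B_s)+O(s^2)$$
for every competitor $G$. Filling in a disc shows that $P(\widetilde V;B_s)=O(s)$. So $\widetilde V$ is almost minimizing, and its boundary is a $C^1$ curve through the origin.

The normal to this curve at the origin is invariant under the reflections. With two axes this is impossible. With one axis, the curve crosses it orthogonally. The last assertion follows by induction on the level. □

**Lemma 2.3.** *The largest area of a cell of level $n$ tends to $0$.*

*Proof.* Otherwise, by König's lemma, there are nested cells $U_n$ with $|U_n|\ge a>0$. Put $K=9a^{-1/2}$, and let $F_n$ be the sibling of $U_{n+1}$. Then $|F_n|\to0$ and $P(F_n;U_n)\le K|F_n|$.

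If $F_n$ borders the cut of $U_m$, with $m<n$, then by lemma 2.2 the disjoint domains $F_n$ and $F_m$ share a boundary arc. The graph of such pairs is planar, so there are at most $3M$ of them among $F_0,\dots,F_{M-1}$. Therefore infinitely many $F_n$ border at most three earlier cuts. For these, (5) gives $P(F_n;\Omega)\le16K|F_n|$, contradicting (H). □

We need an elementary bound on length. Consider a boundary curve of a region, of length $\lambda$, lying within distance $s$ of a point $y$. Suppose its corners are convex and its curvature is at least $-K$. Let $\mathbf t$ be its unit tangent. Since $\lambda=-\oint(z-y)\cdot d\mathbf t$,
$$\lambda\le s(\pm2\pi+2K\lambda),\tag{6}$$
with $+$ for an outer curve and $-$ for an inner one.

**Lemma 2.4.** *If $V$ is a child of a cell $U$, $y\in V$, and $t\le c\min(|U|^{1/2},\operatorname{dist}(y,\partial\Omega))$, then $|V\cap B(y,t)|\ge ct^2$.*

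*Proof.* Put $K=9|U|^{-1/2}$ and $s_0=\min(1/(4K),\operatorname{dist}(y,\partial\Omega)/2)$. Choose $s\in(s_0/2,s_0)$ so that $\partial B(y,s)$ is transversal to $\partial V$ and avoids its corners. Let $G$ be the component of $V\cap B(y,s)$ containing $y$.

By (6), $\partial G$ is a single curve of length $\lambda\le4\pi s$. Its negative turning totals at most $K\lambda\le\pi$, so it contains at most six corners of $V$. A maximal smooth arc of $\partial G$ meeting $B(y,s/2)$ either ends at one of these corners, or has both ends on $\partial B(y,s)$ and so has length at least $s$. There are at most twelve arcs of each kind.

Thus for $t<s/2$ the set $G\cap B(y,t)$ borders at most 24 cuts. Let $a(t)>0$ be its area. Its perimeter in $V$ is $a'(t)$ for almost every $t$, and it is compactly contained in $\Omega$. The isoperimetric inequality and (5) give
$$2\sqrt{\pi a}\le2^{24}(a'+Ka).$$
For $t\le2^{-24}/K$, the bound $a\le\pi t^2$ shows that $2^{24}Ka\le\sqrt{\pi a}$. Hence $(\sqrt a)'\ge c$, and we integrate. □

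*Proof.* (Of Theorem 1.1)

The first assertion is lemma 2.3. Put $d=\operatorname{dist}(x,\partial\Omega)$ and $t=c|U|^{1/2}$. Suppose $U$ has a point at distance at least $h$ from $x$, where $h\le d/2$. Being connected, $U$ contains the centers of $\lfloor h/2t\rfloor$ disjoint discs of radius $t$, all within distance $h$ of $x$. Lemma 2.4 gives $|U|\ge ct^2\lfloor h/2t\rfloor$, so $h\le C|U|^{1/2}$.

If $c_0$ is small, it follows that $U\subset B(x,d/4)$ and $\operatorname{diam}U\le D|U|^{1/2}$. Every cell $V\subset U$ is then at distance at least $3d/4$ from $\partial\Omega$, and the same argument bounds its diameter. Lemma 2.4 also gives the lower bound on the areas of its children.

Every arc of a cut ends on the boundary of the cell being cut. By induction, every component of $\mathbb R^2\setminus V$ therefore meets $\mathbb R^2\setminus\Omega$. Since $V$ lies in a disc inside $\Omega$, it has no holes. By lemma 2.2 it is a polygon.

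Finally, the variance of $V$ in any direction is at most $D^2|V|$. It is at least $c|V|$, because a strip of width $|V|^{1/2}/(4D)$ contains at most half of $V$. □

We call the cells $V$ of theorem 1.1 *deep*.

## 3 Proof of theorem 1.2

We will show that every deep cell has a nearly rectangular descendant within a bounded number of generations. Always taking the smaller child makes all new sides convex, and this leads to a near rectangle or to a nearly convex triangle. So the main task is to find a near rectangle among the descendants of a convex triangle.

By Gauss–Bonnet, the turnings of the sides of a polygon with $m$ corners add up to $(4-m)\pi/2$.

**Lemma 3.1.** *A ratio cut of a polygon with at least one corner is a single arc, orthogonal to the boundary, joining interior points of two different sides.*

*Proof.* Each arc of the cut separates the polygon, and both children are connected, so there is just one arc. By lemma 2.2 it is orthogonal to the boundary and avoids the corners.

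Suppose both ends lie on one side. Slide the lens between the cut and that side along the circle carrying the side. Stop when the arc first touches the boundary at a further point, or an end reaches a corner. The lens is still a minimizer, and this contradicts what was just shown. □

Thus children of such polygons have at least three corners. A cut joining adjacent sides is a *corner cut*, and it removes a triangle.

Let $T$ be a triangle with a vertex at $0$. Suppose the two sides at $0$ are tangent to the positive real and imaginary axes, with curvatures $\kappa_1,\kappa_2$. The three sides lie on mutually orthogonal circles, which a Möbius map takes to great circles of the sphere. The image of $T$ has area $\pi/2$, so it is an octant. It follows that $T$ is the image of a quarter disc $\{w=x+iy:\ x,y>0,\ |w|<s\}$ under
$$z=\frac{w}{1+\gamma w},\qquad\gamma=\frac{\kappa_2-i\kappa_1}2.$$
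The conformal factor is the reciprocal of
$$|1+\gamma w|^2=1+\kappa_2x+\kappa_1y+\tfrac14(\kappa_1^2+\kappa_2^2)|w|^2.\tag{7}$$

The arcs orthogonal to both sides at $0$ are the images of $|w|=t$. Such an arc, of length $L$, cuts off a triangle of area $A$. Put $\xi=\kappa_1t/2$ and $\zeta=\kappa_2t/2$. The other two sides of this triangle have turnings $2\arg(1+\zeta+i\xi)$ and $2\arg(1+\xi+i\zeta)$. Their sum $\alpha$ satisfies
$$\tan\frac\alpha2=\frac{\xi+\zeta+\xi^2+\zeta^2}{1+\xi+\zeta}.\tag{8}$$
The arc has turning $\pi/2-\alpha$. By the first variation of length, $dL/dA$ is its curvature, so
$$\frac{d(L^2)}{dA}=\pi-2\alpha.\tag{9}$$

**Lemma 3.2.** *Let $T$ have area $a$, and let $L$ be the length of the side opposite $0$. Put $\sigma=\kappa_1^++\kappa_2^+$ and $\eta=2\sigma\sqrt{a/\pi}$. If $\eta\le3/4$ and both sides at $0$ have turning at most $\pi/2$, then*
$$\frac{L^2}a\ge\pi-\frac43\eta-\frac{\eta^2}{2-\eta}.$$

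*Proof.* If $\sigma=0$, then $\alpha\le0$ and (9) suffices. Otherwise put $\mu=\sigma t$. We claim that
$$\tan\frac\alpha2\le\frac\mu2,\qquad 1+\frac8{3\pi}(\xi+\zeta)+\frac{\xi^2+\zeta^2}2\le1+\frac{4\mu}{3\pi}+\frac{\mu^2}8.$$
If $\xi,\zeta\ge0$, both are immediate. If, say, $\zeta<0<\xi$, the bound on the turning gives $1+\zeta\ge\xi$. Then $\zeta+\zeta^2\le\xi\zeta$ and $-1\le\zeta<0$, and both inequalities follow.

The left side of the second inequality is the mean of (7) over the quarter disc of radius $t$. The area $A$ is the integral of $|1+\gamma w|^{-4}$. So by Jensen's inequality, $\eta_t=2\sigma\sqrt{A/\pi}$ satisfies
$$\frac1{\eta_t}\le\frac1\mu+\frac4{3\pi}+\frac\mu8.$$
At $\mu=1.4$ this would give $\eta_t>0.76$, so $\mu<1.4$ throughout.

For $0\le x\le0.7$ we have $\arctan x\le x/(1+2x^2/7)$. Indeed, the right side minus the left first increases and then decreases, and it is positive at $0.7$. Hence, wherever $\alpha>0$,
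$$\frac1\alpha\ge\frac1\mu+\frac\mu{14}\ge\frac1{\eta_t}-\frac4{3\pi}-\frac{3\mu}{56}\ge\frac1{\eta_t}-\frac12.$$
Thus $\alpha\le\eta_t+\eta_t^2/(2-\eta)$. Now integrate (9), using $\eta_t=\eta\sqrt{A/a}$. □

A deep cell $U$ is *$\epsilon$-flat* if it is a quadrilateral whose sides have curvature at most $\epsilon|U|^{-1/2}$ in absolute value. The next lemma treats the perturbative regime. It is close to the results of [4], and the comparison of $4$ with $\sqrt{27\pi}/2$ in its proof is taken from there.

**Lemma 3.3.** *There is an absolute $\epsilon_0>0$ such that the children of an $\epsilon_0$-flat cell are $\epsilon_0$-flat, and every nested sequence of its descendants satisfies the conclusion of theorem 1.2.*

*Proof.* Let $U$ be $\epsilon$-flat, with $\epsilon$ small and $|U|=1$. By (6) its perimeter is bounded, so every side has turning $O(\epsilon)$. Hence $U$ is within $O(\epsilon)$ of a $p\times q$ rectangle, where $pq=1$ and $1\le p\le C$. Testing with the short midline gives $R(U)\le4q+O(\epsilon)$.

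By (2) and lemma 3.2, a corner cut would give $R(U)^2\ge27\pi/4-O(\epsilon)>21$. So the cut joins opposite sides, and its length $L$ is at least $c$. By Gauss–Bonnet its turning is $O(\epsilon)$. Since $R(U)\ge4L$, the curvature formula of lemma 2.1 shows that both children have area $1/2+O(\epsilon)$. The cut is therefore within $O(\epsilon)$ of a midline. As $L\le q+O(\epsilon)$, both children are within $O(\epsilon)$ of $(p/2)\times q$ rectangles.

Let $\alpha_1,\alpha_2$ be the turnings of the two sides that the cut does not meet. These sides have length $L+O(\epsilon)$, and the other two sides are bisected up to $O(\epsilon)$. Subtracting the Gauss–Bonnet identities of the two children shows that the cut has turning $\pm(\alpha_1-\alpha_2)/2+O(\epsilon^2)$. Its curvature is thus at most $\epsilon+O(\epsilon^2)$ in absolute value, and the children are $2^{-1/2}\epsilon(1+C\epsilon)$-flat.

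For small $\epsilon_0$, descendants of generation $n$ are therefore $O(2^{-n/2})$-flat. Along a nested sequence, the logarithms $x_n$ of the aspect ratios of the approximating rectangles satisfy
$$x_{n+1}=|x_n-\log2|+O(2^{-n/2}).$$
So $x_n$ is eventually within $O(2^{-n/2})$ of $[0,\log2]$, and then $x_{n+1}=\log2-x_n+O(2^{-n/2})$. The even and odd subsequences converge at this rate, to limits in $[0,\log 2]$ with sum $\log2$. □

From now on, *flat* means $\epsilon_0$-flat.

**Lemma 3.4.** *A ratio cut of a convex triangle $T$ joins the two sides other than a least curved side. The triangular child is convex and has area between $|T|/3$ and $|T|/2$.*

*Proof.* Suppose the cut joins the sides with curvatures $\kappa_1,\kappa_2$, and the third curvature satisfies $\kappa_3>\kappa_2$. Compare the families of arcs around the vertices with curvatures $(\kappa_1,\kappa_2)$ and $(\kappa_1,\kappa_3)$. By (7), at equal areas the second family has the larger $t$. It therefore has $\xi'\ge\xi$ and $\zeta'>\zeta$.

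Convexity gives $\alpha\le\pi/2$, which by (8) means $\xi^2+\zeta^2\le1$. In this region (8) is strictly increasing in each variable; for example, its $\zeta$-derivative has numerator $(1+\zeta)^2+2\xi\zeta-\xi^2$. So $\alpha'>\alpha$ at every area. By (9) the second family has strictly shorter arcs, contradicting minimality.

Let the triangular child have area $a=f|T|$. The cut has turning $\varphi=\pi/2-\alpha>0$, so this child is convex and $f<1/2$. Since $\alpha$ increases with $A$, (9) gives $L^2\ge2\varphi a$. By lemma 2.1,
$$\varphi=\frac{L^2}a\,\frac{1-2f}{1-f}.$$
Together these give $f\ge1/3$. □

The next lemma is the main step.

**Lemma 3.5.** *Every subdivision of a convex triangle $T$ by iterated ratio cuts contains an infinite nested sequence of quadrilaterals whose sides have uniformly bounded curvature.*

*Proof.* **Step 1: coordinates.** Label the curvatures $\kappa_1\ge\kappa_2\ge\kappa_3\ge0$ so that the cut joins the first two sides. Scale so that $\kappa_1=\cos\delta$ and $\kappa_2=\sin\delta$, with $0\le\delta\le\pi/4$. Put $\gamma w=e^{-u-iv}$. Then
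$$T=(u_0,\infty)\times I,\qquad I=[-\delta,\tfrac\pi2-\delta],$$
up to boundary points, and the Euclidean metric is $\rho\,|d(u+iv)|$ with
$$\rho=\frac1{\cosh u+\cos v}.$$
A $u$-line, on which $u$ is constant, has curvature $\sinh u$ as seen from larger $u$. A $v$-line has curvature $\sin v$ as seen from smaller $v$. In particular $\kappa_3=\sinh u_0\le1/\sqrt2$. Thus $\tau=\tanh(u_0/2)$ lies in $[0,1/3)$, and $\kappa_3=2\tau/(1-\tau^2)$.

We use the following comparison several times. If the ratio $p/p_0$ of two positive functions decreases on an interval, then every initial segment carries at least as large a share of $\int p$ as of $\int p_0$.

Let $A(u)$ be the area of $(u,\infty)\times I$. Since $\partial_u\log\rho\le-\tanh(u/2)$ for $u\ge0$, comparison with $(1+\cosh h)^{-2}$ on $h>0$ gives
$$A(u+h)\le g(\tanh\tfrac h2)\,A(u)\quad(u,h\ge0),\qquad g(t)=(1-t)^2(1+\tfrac t2).\tag{10}$$

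The region $u>0$ consists of two halves of circular segments, so
$$A(0)=S(\delta)+S(\tfrac\pi2-\delta),\qquad S(v)=\frac{v-\sin v\cos v}{2\sin^2v}.$$
This decreases with $\delta$, because $\rho$ increases with $|v|$. Evaluating at $\delta=0$ and $\delta=\pi/6$ gives
$$|T|\le\tfrac\pi4\,g(\tau),\qquad\text{and}\qquad|T|\le0.6\,g(\tau)\ \text{ if }\delta\ge\tfrac\pi6.\tag{11}$$
For $0\le k\le1$ we also have
$$(k+\kappa_3)^2g(\tau)=\Big(k(1-\tau)+\frac{2\tau}{1+\tau}\Big)^2\Big(1+\frac\tau2\Big)\le\frac76\Big(\frac{2k}3+\frac12\Big)^2,\tag{12}$$
since the middle expression increases for $0\le\tau\le1/3$.

**Step 2: two kinds of boxes.** A *full box* is a set $Q=(u_0,u_1)\times I$ with $A(u_1)\ge|T|/3$. By lemma 3.4 the quadrilateral child of $T$ is a full box. Since $g(1/2)<1/3$, (10) gives
$$u_1-u_0<\log3<0.7\cdot\tfrac\pi2.\tag{13}$$

Suppose $Q$ is a full box, $v_*\ge0$, and $(u_0,u_1)\times[-\delta,v_*]$ has at most half the area of $Q$. A *half box* is any set
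$$(u_0,u)\times J,\qquad u\le u_1,\quad0\in J\subset[-\delta,v_*],$$
with $J$ a closed interval. Full boxes have area at most $2|T|/3\le\pi/6$. Half boxes have area at most $|T|/3\le\pi/12$.

We will show that no box of either kind has a corner cut. This proves the lemma, as follows. A cut joining opposite sides orthogonally is a $u$-line or a $v$-line.

- After a $u$-line, keep the child adjacent to $u_0$.
- After a $v$-line in a half box, keep a child whose interval contains $0$.
- After a $v$-line $v=v_*$ in a full box, keep the part $v<v_*$.

In the last case $v_*\ge0$. Otherwise the convex side of the cut would contain the part $v>0$ and have more than half the area, contrary to lemma 2.1. The same lemma then shows that the part kept has at most half the area. So we stay among full and half boxes forever, and all their sides have bounded curvature.

**Step 3: curvatures at the corners.** Let $k$ be the maximum of $|\sin v|$ on a box $B$. At any corner of $B$, the positive parts of the two curvatures add up to at most $k+\kappa_3$. We claim that
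$$(k+\kappa_3)^2|T|\le\begin{cases}\frac\pi4\left(\frac76\right)^3&\text{for a full box},\\[2pt] \frac\pi4&\text{for a half box}.\end{cases}\tag{14}$$
The first bound follows from (11) and (12). For the second, we may replace $k$ by $\max(\sin\delta,\sin v_*)$. By (11) we may also assume $k+\kappa_3>1$.

If $k=\sin\delta$, then $\kappa_3\le\sin\delta$ forces $\delta>\pi/6$. Since $k\le1/\sqrt2$, (11) and (12) give the bound $0.7<\pi/4$.

Suppose $k=\sin v_*$. For $0\le v\le\pi/2$ we have $\partial_v\log\rho(u,v-\delta)\le\tan(v/2)$. Compare with $(1+\cos v)^{-2}$ on $[0,\pi/2]$. It follows that $[-\delta,v_*]$ carries at least the share $(3t+t^3)/4$ of $Q$, where $t=\tan((\delta+v_*)/2)$. This share is at most $1/2$, so $t<3/5$. Consequently
$$k<\frac{15}{17},\qquad k+\kappa_3\le\sin v_*+\sin\delta\le2\sin\frac{\delta+v_*}2<\frac6{\sqrt{34}}.$$
Then $\kappa_3>2/17$, so $\tau>1/20$ and $g(\tau)<0.93$. Since $0.93\cdot36/34<1$, (11) proves (14).

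**Step 4: the cost of a corner cut.** A box $B$ has three convex sides, and their total turning equals the absolute turning of the concave side. The latter is less than $\pi/2$, by Gauss–Bonnet in the triangle $(u,\infty)\times I$, where $u$ is the coordinate of that side.

Suppose the ratio cut of $B$ is a corner cut, removing a triangle of area $a=f|B|$. The triangle is strictly convex along the cut, so $f<1/2$. By (14), the parameter in lemma 3.2 satisfies
$$\eta^2\le\tfrac23\left(\tfrac76\right)^3f<1.06f\quad\text{(full box)},\qquad\eta^2\le f/3\quad\text{(half box)}.$$
In both cases $\eta<3/4$. Using $\sqrt f\le0.3+f/1.2$ in that lemma, we obtain
$$L^2/a\ge2.72-1.98f\quad\text{(full box)},\qquad L^2/a\ge2.91-0.852f\quad\text{(half box)}.$$
On $[0,1/2]$ we have
$$12.25f(1-f)^2+1.98f<2.57,\qquad17.6f(1-f)^2+0.852f<2.903.$$
To check this, note that both cubics have second derivative below $-12$ there. At $f=0.43$ and $f=0.36$ respectively, their values are below $2.563$ and $2.902$, and their derivatives are smaller than $0.05$ in absolute value. By (2), a corner cut therefore forces
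$$R(B)>3.5\quad\text{(full box)},\qquad R(B)^2>17.6\quad\text{(half box)}.\tag{15}$$

**Step 5: coordinate lines cost less.** Assume (15), and write $R=R(B)$. Let $B=(u_0,u)\times J$, with coordinate side lengths $h=u-u_0$ and $b=|J|$. Put $K=|B|^{1/2}<1$, and rescale $B$ to unit area. Its $v$-lines now have curvature at most $K$ in absolute value.

Let $X(f)$ be the length of the $u$-line having area $f$ on the side of smaller $u$. Let $Y(f)$ be the length of the $v$-line having area $f$ on the side of smaller $v$. By the definition of $R$,
$$X(f),\ Y(f)\ge Rf(1-f).$$
Cauchy–Schwarz along each line gives $X^2\le b\,df/du$ and $Y^2\le h\,df/dv$. Hence we have the classical length–area inequalities
$$\frac hb\le\int_0^1\frac{df}{X^2},\qquad\frac bh\le\int_0^1\frac{df}{Y^2}.\tag{16}$$

The derivative $Y'$ is the curvature of the $v$-line, so $Y$ is convex and $|Y'|\le K<R$. The function $Y-Rf(1-f)$ thus has an interior minimum. Let $m$ be the slope of $Y$ there. Then $Y$ lies above the tangent to the parabola with slope $m$:
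$$Y(f)\ge\frac R4+\frac{m^2}{4R}+m\Big(f-\frac12\Big).$$
Integration gives
$$\frac bh\le\frac{16R^2}{(R^2-m^2)^2}\le\frac{16R^2}{(R^2-K^2)^2}.\tag{17}$$
For a full box, (13) and (17) give $(R^2-\pi/6)/(4R)<\sqrt{0.7}$. This fails for $R\ge3.5$, so a full box has no corner cut.

Now let $B$ be a half box inside the full box $Q$. We first show that
$$\big|(u_0,\infty)\times J\big|\ge\tfrac32|B|.\tag{18}$$
Define an even measure and an even function by
$$d\nu=\Big(\int_{u_0}^{u_1}\rho^2\,du\Big)dv,\qquad q(v)=\int_{u_1}^\infty\rho^2\,du\Big/\int_{u_0}^{u_1}\rho^2\,du.$$
The comparison of step 1 shows that $q$ decreases with $|v|$. Its $\nu$-mean over $I$ is $A(u_1)/|Q|\ge1/2$.

For each $t$, either $J\subset[-t,t]$, or $J$ contains one half of $[-t,t]$. Since $\nu(J)\le\nu(I)/2$, in both cases $[-t,t]$ carries at least as large a share of $\nu(J)$ as of $\nu(I)$. So the mean of $q$ over $J$ is also at least $1/2$, and (18) follows.

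By (18), $X$ extends to $0\le f<3/2$, using the $u$-lines over $J$. The derivative of $X^2$ is $-2$ times the turning of the $u$-line. This turning is nonnegative. By Gauss–Bonnet it increases with $u$, since the two $v$-sides are convex. Thus $X^2$ is positive, decreasing and concave on $[0,3/2)$. Using $X(1/2)\ge R/4$ and $X(9/16)\ge63R/256$, we get
$$\frac{16X(f)^2}{R^2}\ge\begin{cases}1,&0\le f\le\frac12,\\[2pt] \left(\frac{63}{64}\right)^2,&\frac12\le f\le\frac9{16},\\[2pt] \left(\frac{63}{64}\right)^2\frac{16}{15}\left(\frac32-f\right),&\frac9{16}\le f\le1.\end{cases}$$
So (16) gives
$$\frac hb\le\frac{16}{R^2}\left[\frac12+\Big(\frac{64}{63}\Big)^2\Big(\frac1{16}+\frac{15}{16}\log\frac{15}8\Big)\right]<\frac{16}{R^2}\cdot1.173.$$
Multiplying by (17), we conclude that
$$R^2<16\sqrt{1.173}+\frac\pi{12}<17.595.$$
This contradicts (15), so a half box has no corner cut either. □

**Lemma 3.6.** *There is an absolute $N$ such that every deep cell has a flat descendant within $N$ generations.*

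*Proof.* Otherwise there are deep cells $V_j$, possibly from different domains, with no flat descendant within $2j$ generations. Starting from $V_j$, take a smaller child $j$ times. Rescale the result to a polygon $W_j$ of unit area.

The sides created in these steps are convex. The older sides have curvature at most $9\cdot2^{-j/2}$ in absolute value, and all sides have curvature at most $9$. By (6) the perimeters are bounded, so the total negative turning tends to $0$. By Gauss–Bonnet and lemma 3.1, $W_j$ has three or four corners for large $j$.

If it has four, the total positive turning also tends to $0$. Then $W_j$ is close to a rectangle of unit area and bounded diameter. Its sides have length bounded below, so it is flat for large $j$, a contradiction.

So the $W_j$ are triangles. After translation, along a subsequence their sides converge to arcs bounding a convex region of unit area. No side shrinks to a point, since that would give the limit an interior angle $0$. The limit is a convex triangle $T$.

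We now pass to the limit in the subdivisions. Suppose that deep cells $Z_j$, suitably rescaled, converge side by side to a polygon $Z$. There are bi-Lipschitz maps $Z_j\to Z$ with constants tending to $1$, so $r(Z_j)\to r(Z)$. The cuts of the $Z_j$ have bounded length and curvature, so a subsequence converges to an arc. The children have areas bounded below, and a further subsequence converges in measure.

By lower semicontinuity the limiting division is a ratio cut of $Z$. This cut lies in the limiting arc and has the same length, so it is that arc. By lemma 3.1 its ends are interior points of two different sides. Hence the children of $Z_j$ converge side by side to those of $Z$.

A diagonal argument gives a subdivision of $T$ by ratio cuts in which each cell is the limit of the corresponding descendants of $W_j$. By lemmas 3.5 and 2.3, it contains a quadrilateral $B$ whose sides have curvature at most $\frac12\epsilon_0|B|^{-1/2}$ in absolute value. For large $j$ the corresponding descendant of $W_j$ is flat. Its generation is independent of $j$, which is a contradiction. □

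*Proof.* (Of Theorem 1.2)

Let $E$ be the set of points of $\Omega$ that, at every level, lie in the closure of a cell that is not flat. This set is relatively closed. If $x\notin E$, then at some level all cells whose closures contain $x$ are flat, and lemma 3.3 applies.

Let $U$ be deep. Its descendants $V$ of generation $N$ have area at least $c_0^N|U|$. By lemmas 3.6 and 3.3, one of them is flat. Therefore
$$\sum_{V\text{ not flat}}|V|^{1-\beta/2}\le c_0^{-N\beta/2}(1-c_0^N)\,|U|^{1-\beta/2}\le|U|^{1-\beta/2},$$
if $\beta>0$ is a small enough absolute constant. Children of flat cells are flat, so by iteration the same bound holds at generation $mN$ for every $m$.

By theorem 1.1, at a sufficiently high level all cells whose closures meet a given compact subset of $\Omega$ are deep. Their descendants satisfy $\operatorname{diam}V\le D|V|^{1/2}$, and these diameters tend to $0$. So the part of $E$ in the compact set has finite $(2-\beta)$-dimensional Hausdorff measure. □

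## 4 Proof of proposition 1.3

By lemmas 2.1 and 2.2, the cut of the unit disc is a single orthogonal arc. A smaller child is a convex polygon with two corners. By lemma 3.1, a smaller child of that polygon is a convex triangle, with exactly one side on $\partial\Omega$. From then on take the triangular child, which is convex by lemma 3.4.

Consider one of these triangles $T$ in the coordinates of lemma 3.5, with its cut at $u=u_1$. Since $u_0<\log2$, we have $|T|\ge c$. The triangular child has at most half the area and $\partial_u\log\rho\ge-1$, so $u_1\ge\frac12\log2$. Undoing the scaling, the new side has curvature at least $c|T|^{-1/2}$. This tends to infinity along the sequence.

Suppose the side on $\partial\Omega$, which has curvature $1$, is never removed. By lemma 3.4, every step then removes a side of curvature at most $1$. But eventually every new side has curvature greater than $1$, so this cannot continue.

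Once that side is removed, the triangles are compactly contained in $\Omega$. By theorem 1.1 they shrink to an interior point. As in lemma 3.6, every limit of their rescalings is a convex triangle with three right angles. Such a triangle has a curved side, so it is not a rectangle. □

## 5 Conclusions and further work

For planar domains satisfying (H), iterated ratio cuts give cells of bounded eccentricity at every interior point, and asymptotically rectangular cells outside a closed set of dimension less than two. Several questions remain:

1. How small is $E$? Is it countable, or even discrete in $\Omega$? Corner cuts of polygons with four or more sides would have to be understood.
2. Does theorem 1.2 hold for $p$ near $1$, and for $p=2$? Our proof relies on the cuts being circular arcs.
3. What happens for nonuniform densities, or on surfaces? Small cells should obey the same dynamics, up to errors that vanish with their size.
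4. Do ratio cuts in $\mathbb R^d$ lead to boxes for $d\ge3$?
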